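# Finite-Memory Admissible Improvement in Positive-Cost Reachability Games with Imperfect Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that cannot guarantee its goal should at least play an *admissible* strategy: one whose cost cannot be lowered against some environment without being raised against another. We study this requirement in finite reachability games where both players may have imperfect information. Strategies are deterministic, costs are nonnegative integers, and every cycle outside the goal has positive cost. We prove that every finite-memory strategy can be replaced by a finite-memory strategy that costs no more against any environment and is admissible among all strategies. The replacement is computable, although its size has no primitive recursive bound. Deciding whether a given finite-memory strategy is admissible is Ackermann-complete, yet some admissible strategy can always be synthesized in exponential time. Finally, whenever finite regret is achievable, we synthesize a finite-memory *admissible winning* strategy of minimal regret. Without that hypothesis, admissible winning strategies may not exist.

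## 1 Introduction

Reactive synthesis constructs a controller by solving a game between a System (Sys) player and an Environment (Env) player. In robotics, Sys often has no winning strategy, and admissibility gives a standard for what it should do anyway [Berwanger, 2007; Faella, 2009]. Muvvala, Ho and Lahijanian [2025] study this standard for reachability with positive action costs. They introduce admissible winning strategies and propose regret-minimizing admissible strategies as future work. Their players observe the whole state, and their algorithms unroll the game up to a fixed budget.

Consider a robot that must fetch a part from a closed box. It cannot see when a human delivers the part, and it can open the box only once. Waiting longer succeeds against more humans but costs more. An engineer with a controller for such a task would like to know whether it is needlessly expensive. If it is, she would like a finite controller that is never worse and cannot itself be improved.

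Such a controller is not guaranteed by the existing theory. In win/lose games with perfect information, every strategy is admissible or dominated by an admissible one [Berwanger, 2007]. This property can fail with quantitative payoffs [Brenguier et al., 2016], and it can fail with imperfect information [Brenguier et al., 2017]. We show that positive costs restore it when both features are present, and that they do so effectively and within finite memory.

We make four contributions, all for finite games with deterministic strategies and positive-cost cycles outside the goal.

1. Every finite-memory strategy has a computable finite-memory admissible improvement (Theorem 2 and Corollary 1).
2. Recognizing admissible finite-memory strategies is Ackermann-complete, and the size of improvements has no primitive recursive bound (Theorem 3 and Corollary 1).
3. Some admissible strategy can be synthesized in exponential time without a budget, and exponential memory can be necessary (Theorem 4).
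4. If finite regret is achievable, a regret-minimizing admissible winning strategy can be synthesized (Theorem 5). In general, no admissible winning strategy need exist (Theorem 6).

**Related Work.** Brenguier et al. [2016] characterize quantitative admissibility through the adversarial and cooperative values of histories. This characterization also underlies [Muvvala et al., 2025; Muvvala and Lahijanian, 2024]. It uses perfect information, which allows Sys to change its play after one history without affecting unrelated histories. Our proofs do not use it.

Basset et al. [2018] respond to the failure of Berwanger's property by passing from strategies to chains of strategies. Cadilhac et al. [2019] recover the property for discounted-sum games and construct regret-minimal admissible strategies there. Both works assume perfect information. Regret for reachability costs was studied by Filiot et al. [2010].

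The closest work on imperfect information is by Brenguier et al. [2017]. They treat win/lose objectives and guarantee admissible strategies for closed ones. Compactness similarly gives bare existence in our setting. The difficulty is finite memory, because cost differences between indistinguishable histories are unbounded.

We borrow two ideas. Lexicographic optimization as a source of admissible choices is classical [Blume et al., 1991]. Knowledge states annotated with energy levels, together with Dickson's lemma, were used by Degorre et al. [2010] to solve partially observable energy games. Pérez [2017] proved these games Ackermann-complete, and our lower bound reduces from them. Our main new ingredients are a priority order on environments that survives each move, and a way of discarding surplus budget that preserves admissibility.

## 2 Problem Formulation

We write $\mathbb N_\infty=\mathbb N\cup\{\infty\}$.

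### 2.1 Quantitative Games and Strategies

**Definition 1 (Game).** A game is a tuple $\mathcal G=(V,v_0,A,E,\delta,C,V_f,\alpha,\beta)$, where

- $V$ is a finite set of states, with initial state $v_0$ and goal set $V_f$;
- $A$ and $E$ are finite nonempty sets of Sys *actions* and Env *inputs*;
- $\delta:V\times A\times E\to V$ and $C:V\times A\times E\to\mathbb N$ give transitions and costs;
- $\alpha:V\times A\times E\to O$ and $\beta:V\times A\times E\to Z$ give the *signals* of Sys and Env, from finite sets $O$ and $Z$.

Transitions from $V_f$ stay in $V_f$ and cost $0$. Every cycle outside $V_f$ has positive total cost.

In each round, the players choose $a$ and $e$ simultaneously. Sys pays the cost, the state changes, and each player receives only its own signal. The games of Muvvala et al. [2025] are the special case where only the owner of a state affects the transition and both signals reveal the new state.

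**Definition 2 (Strategy and Payoff).** Sys and Env strategies are maps $\sigma:O^*\to A$ and $\tau:Z^*\to E$. A *finite-memory* strategy is one computed by a finite Moore machine. The payoff $\mathrm{Val}(\sigma,\tau)\in\mathbb N_\infty$ is the total cost of the resulting play from $v_0$.

The payoff is finite exactly when the goal is reached. Env is *oblivious* if $\beta$ is constant. Its strategies are then words $w\in E^\omega$.

### 2.2 Admissibility and Regret

**Definition 3 (Dominance).** We write $\sigma\succeq\sigma'$ if $\mathrm{Val}(\sigma,\tau)\le \mathrm{Val}(\sigma',\tau)$ for all $\tau$. If the inequality is also strict for some $\tau$, then $\sigma$ *dominates* $\sigma'$, written $\sigma\succ\sigma'$. A strategy is *admissible* if no strategy, of any memory, dominates it.

**Problem 1.** Given $\mathcal G$ and a finite-memory strategy $\sigma_0$, synthesize a finite-memory admissible strategy $\sigma\succeq\sigma_0$.

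**Definition 4 (Admissible Winning).** An admissible strategy $\sigma$ is *admissible winning* if the following holds for every $x\in O^*$. If some strategy that agrees with $\sigma$ for the first $|x|$ rounds reaches the goal in all its plays whose Sys signals begin with $x$, then so does $\sigma$.

Under perfect information, this is the notion of Muvvala et al. [2025].

**Definition 5 (Regret).** The *regret* of $\sigma$ is the least $R\in\mathbb N_\infty$ such that $\mathrm{Val}(\sigma,\tau)\le \mathrm{Val}(\sigma',\tau)+R$ for all $\sigma'$ and $\tau$.

**Problem 2.** Given a game in which finite regret is achievable, synthesize a finite-memory admissible winning strategy of minimal regret.

Sections 3 and 4 solve these problems. Proofs omitted from the main text are in the Appendix.

## 3 Admissible Strategies

We first reduce to an oblivious Env and express "no worse than $\sigma_0$" as a budget. We then rank strategies lexicographically and identify a class whose best members are admissible and include a finite-memory strategy.

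### 3.1 Oblivious Environments and Budgets

Dominance compares only two plays at a time. One hidden bit therefore captures all the adaptivity of Env that matters.

**Lemma 1.** From $\mathcal G$ one can construct in polynomial time a game $\hat{\mathcal G}$ with $2|V|$ states, the same Sys strategies, and an oblivious Env, such that for all $\sigma,\sigma'$,

$$\{(\mathrm{Val}(\sigma,\tau),\mathrm{Val}(\sigma',\tau)):\tau\text{ in }\mathcal G\}=\{(\mathrm{Val}(\sigma,w),\mathrm{Val}(\sigma',w)):w\text{ in }\hat{\mathcal G}\}.$$

Thus the two games have the same dominance relation, regrets and worst-case payoffs. Through Section 3.3, Env is oblivious, and $\mathrm{Val}(\sigma,v,w)$ denotes the payoff when play starts in $v$.

**Definition 6 (Regular Budget).** A *regular budget* $g:E^\omega\to\mathbb N_\infty$ is given by a constant in $\mathbb N_\infty$ and a complete deterministic finite automaton over $E$ with transition weights in $\mathbb N$. The value $g(w)$ is the constant plus the total weight of the run on $w$. A strategy $\sigma$ *respects* $g$ if $\mathrm{Val}(\sigma,w)\le g(w)$ for all $w$.

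Constants are regular budgets. So is $\mathrm{Val}(\sigma_0,\cdot)$ for a finite-memory $\sigma_0$.

**Lemma 2 (Normal Form).** After a polynomial-time transformation that preserves dominance and the set of strategies respecting $g$, there are an input $0\in E$, a constant $B\in\mathbb N_\infty$ and a map $\gamma:V\times E\to\mathbb N_\infty$ such that:

1. $\gamma(v,0)=0$ for all $v$.
2. The values of $\gamma$ met along a finite or infinite input word $w$ from $v$ do not depend on the Sys actions. We write $\gamma(v,w)$ for their sum.
3. $g(w)=B+\gamma(v_0,w)$.

Input $0$ is the nominal behavior of Env. Other inputs may grant Sys an extra allowance $\gamma$. We fix such a normal form.

### 3.2 Ranking Strategies

**Definition 7 (Configuration).** A *configuration* is a finite, possibly empty, sequence $X=((v_1,b_1),\dots,(v_m,b_m))$ of states with budgets $b_i\in\mathbb Z\cup\{\infty\}$. A strategy $\sigma$ *respects* $X$ if

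$$\mathrm{Val}(\sigma,v_i,w)\le b_i+\gamma(v_i,w)\quad\text{for all } i \text{ and } w. \tag{1}$$

The configuration is *feasible* if some strategy respects it.

Taking $w=0^\omega$ shows that feasible configurations have nonnegative budgets. Respecting $g$ means respecting $X_0=((v_0,B))$.

Identify $E$ with $\{0,\dots,|E|-1\}$. For a word $w=e_0e_1\cdots$ that is eventually $0$, let $\mathrm{num}(w)=\sum_t e_t|E|^t$. Later inputs are thus the more significant digits.

**Definition 8 (Profile).** A *test* of $X$ is a pair $(w,i)$ with $w$ eventually $0$ and $1\le i\le m$. Tests are ordered by $\mathrm{num}(w)$ and then by $i$. The *profile* of $\sigma$ at $X$ lists the payoffs $\mathrm{Val}(\sigma,v_i,w)$ in this order. Its *$k$-profile* is the finite prefix given by the *$k$-tests*, those with $w\in E^k0^\omega$. Profiles are compared lexicographically.

We write $a\langle\sigma_o\rangle$ for the strategy that plays $a$ and continues with $\sigma_o$ after signal $o$. The *successor* $X\cdot(a,o)$ consists of the entries

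$$\big(\delta(v_i,a,e),\ b_i+\gamma(v_i,e)-C(v_i,a,e)\big)\qquad\text{with }\alpha(v_i,a,e)=o,$$

sorted by $e$ and then by $i$. The order on tests is chosen to be compatible with this operation.

**Lemma 3.**

(a) The strategy $a\langle\rho_o\rangle$ respects $X$ if and only if each $\rho_o$ respects $X\cdot(a,o)$.

(b) Suppose that, for each $o$, the $k$-profile of $\rho_o$ at $X\cdot(a,o)$ is at most that of $\sigma_o$. Then the $(k+1)$-profile of $a\langle\rho_o\rangle$ at $X$ is at most that of $a\langle\sigma_o\rangle$. The same holds for full profiles.

To *reduce* a configuration, keep the first occurrence of each state and give it the least budget among its occurrences. Reduction changes neither the respecting strategies nor any comparison of profiles, since each deleted test repeats an earlier one.

### 3.3 Steady Strategies

Budgets can grow without bound along a play, so a finite machine must forget some surplus. Capping them at a constant is not enough for our argument. Two strategies with equal payoffs may pay at different times, so the cap could exclude one and keep the other. We instead place the cap relative to the payoff on the nominal continuation.

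For feasible $X$, let $r(X)=(r_1,\dots,r_m)$ be the least $0$-profile of a strategy respecting $X$. It exists because the lexicographic order well-orders $\mathbb N_\infty^m$.

**Lemma 4 (Trimming).** There is $K\in\mathbb N$ such that the following holds for every feasible $X$. First, $r_i\le K$ whenever $b_i<\infty$. Second, let $X^\downarrow$ be obtained by replacing each finite $b_i$ by $\min(b_i,r_i+K)$. Then $X^\downarrow$ is feasible and $r(X^\downarrow)=r(X)$.

Fix this $K$, and let $X[a,o]$ be the reduction of $X^\downarrow\cdot(a,o)$.

**Definition 9 (Steady Strategy).** A strategy $\sigma$ is *steady* for $X$ if it respects $X$ and, for every $i$ and $u\in E^*$ with $b_i+\gamma(v_i,u)<\infty$,

$$\mathrm{Val}(\sigma,v_i,uw)\le \mathrm{Val}(\sigma,v_i,u0^\omega)+K+\gamma(v_i,uw)-\gamma(v_i,u)\quad\text{for all }w. \tag{2}$$

In words, a departure from nominal behavior costs Sys at most $K$ beyond the allowance it grants. Condition (2) mentions only total payoffs, and reduction does not affect it.

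**Lemma 5.** Every feasible $X$ has a steady strategy with $0$-profile $r(X)$.

Let $\mathrm{Opt}(X)$ be the set of steady strategies for $X$ with the least profile.

**Lemma 6.** For feasible $X$, the set $\mathrm{Opt}(X)$ is nonempty. For each such $X$, let $a(X)$ be the first action of any member of $\mathrm{Opt}(X)$. Then the strategies defined by

$$\sigma_X=a(X)\big\langle\sigma_{X[a(X),o]}\big\rangle \tag{3}$$

have finite memory and satisfy $\sigma_X\in\mathrm{Opt}(X)$.

A strategy that dominates a steady one need not be steady. The key step is that the restriction is nevertheless harmless.

**Lemma 7.** If $X_0$ is feasible, every strategy in $\mathrm{Opt}(X_0)$ is admissible.

The proof cuts off a better strategy after finitely many rounds and continues it by Lemma 5. This yields a steady strategy with a smaller profile.

### 3.4 Existence of Finite-Memory Admissible Strategies

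Lemmas 2, 6 and 7 give the following theorem.

**Theorem 1.** In a game with an oblivious Env, if some strategy respects a regular budget $g$, then some finite-memory admissible strategy respects $g$.

Applying Theorem 1 to $\hat{\mathcal G}$ and $g=\mathrm{Val}(\sigma_0,\cdot)$ gives our main result.

**Theorem 2.** In every game of Definition 1, for every finite-memory strategy $\sigma_0$ there is a finite-memory admissible strategy $\sigma\succeq\sigma_0$.

Consequently, a finite-memory strategy that no finite-memory strategy dominates is admissible.

### 3.5 Admissible Strategy Synthesis

The proof of Lemma 4 does not compute $K$. We obtain an algorithm by showing that candidate solutions can be verified. Ackermann-completeness is meant in the sense of Schmitz [2016].

**Theorem 3.** Given a game and a finite-memory strategy, deciding whether the strategy is admissible is Ackermann-complete. Hardness holds with an oblivious Env. For an oblivious Env, it is also decidable whether some strategy respects a given regular budget.

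**Corollary 1.** The strategies in Theorems 1 and 2 are computable. No primitive recursive function of the sizes of $\mathcal G$ and $\sigma_0$ bounds the memory needed in Theorem 2.

Synthesis is much cheaper when there is no strategy to improve. All budgets are then infinite, and a reduced configuration is just an ordered list of distinct states.

**Algorithm 1: Admissible Strategy Synthesis**

1. Construct $\hat{\mathcal G}$. Let $\nu$ be its number of states and $N$ the number of lists of distinct states. Put $h=2((N+1)\nu)^2$.
2. For every list $X$, compute a strategy $\rho_X^0$ with the least $0$-profile.
3. For $k=0,\dots,h-1$ and every $X$, let $\rho_X^{k+1}$ have the least $(k+1)$-profile among the strategies $a\langle\rho^k_{X[a,o]}\rangle$, $a\in A$.
4. Let $a(X)$ be the first action of $\rho_X^h$. Return the machine (3), started at $X_0$.

**Theorem 4.** For a game with $n$ states, Algorithm 1 returns an admissible strategy with at most $3(2n)!$ memory states. It runs in time polynomial in $(2n)!$ and the size of the game. There are games with $O(n)$ states, inputs and signals in which every admissible strategy needs at least $2^n$ memory states.

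## 4 Admissible Winning Strategies

A bound on regret can be written as a regular budget. Moreover, a strategy that passes up a guaranteed win has infinite regret. These facts solve Problem 2, even under an additional worst-case bound $\mathcal B$.

**Theorem 5.** Let $\mathcal B\in\mathbb N_\infty$, and suppose some strategy has finite regret and worst-case payoff at most $\mathcal B$. Then one can compute a finite-memory admissible winning strategy with worst-case payoff at most $\mathcal B$ whose regret is least among all strategies meeting that bound.

The hypothesis holds with $\mathcal B=\infty$ whenever Sys can force the goal from $v_0$, because a winning strategy has bounded payoff by König's lemma. It cannot simply be dropped.

**Theorem 6.** There is a seven-state game in which Sys has imperfect information and no admissible winning strategy, whatever Env observes.

## 5 Illustrative Examples

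**Handover.** In the scenario of the introduction, waiting and opening each cost $1$. While the robot waits, Env may deliver the part (input $1$) or not (input $0$). Opening a full box reaches the goal. Opening an empty box leads to a trap that loops at cost $1$.

Let $\sigma_t$ wait $t$ rounds and then open. It pays $t+1$ if delivery occurs within $t$ rounds, and $\infty$ otherwise. Every $\sigma_t$ with $t\ge1$ is admissible.

This game explains two of our choices. First, suppose waiting were free and missing the goal still had payoff $\infty$. Then $\sigma_{t+1}\succ\sigma_t$ for all $t$, and $\sigma_1$ would dominate never opening, so no strategy would be admissible. Second, suppose tests were in dictionary order. Later deliveries would then take priority over earlier ones, and no strategy would be best.

**Handover with wet glue (proof of Theorem 6).** Now a delivered part is *wet*, and it becomes *dry* after one further round of waiting. Opening tells the robot only whether the box was empty. If it was not, the robot grasps the part in the next round. A careful grasp costs $3$ and reaches the goal. A quick grasp costs $1$ and reaches the goal if the part was dry at opening, and the trap otherwise. There are three states before opening, two after it, the trap and the goal.

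Let $S_t$ and $Q_t$ wait $t$ rounds, open, and grasp carefully or quickly, respectively. Every strategy behaves like one of these or never opens.

- The strategies $S_0$ and $Q_0$, and those that never open, always pay $\infty$. They are dominated by $S_1$.
- For $t\ge1$, the strategy $Q_t$ can fail after finding a part, although a careful grasp would surely win. It is not admissible winning.
- For $t\ge1$, the strategies $S_t$ and $Q_{t+1}$ agree for $t$ rounds, and both succeed exactly when delivery occurs in those rounds. They then pay $t+4$ and $t+3$. Hence $Q_{t+1}\succ S_t$.

No strategy is admissible winning. ∎

## 6 Conclusion

In finite reachability games with positive-cost cycles, finite-memory strategies can be improved to finite-memory admissible ones, whatever the players observe. Finding some admissible strategy takes exponential time, while recognizing one is Ackermann-complete.

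We leave three questions open. Do improvements have an Ackermannian size bound? Is factorial memory ever necessary in Theorem 4? Is the existence of an admissible winning strategy decidable?

## Appendix: Proofs

Give strategies and input words their compact product topologies, and give $\mathbb N_\infty$ the order topology. A play that avoids $V_f$ for $(c+1)|V|$ rounds costs more than $c$. Whether the payoff equals a given finite $c$ is therefore decided within that many rounds. Hence $\mathrm{Val}(\sigma,v,w)$ is continuous in $(\sigma,w)$. In particular, (1), (2) and prescribed payoff values define closed sets of strategies.

For reduced configurations, write $Y\le X$ if they list the same states in the same order, have infinite budgets in the same positions, and each budget of $Y$ is at most the corresponding budget of $X$. Write $Y<X$ if also $Y\ne X$.

### A.1 Proof of Lemma 1

The game $\hat{\mathcal G}$ has states $V\times\{0,1\}$, initial state $(v_0,0)$, goal set $V_f\times\{0,1\}$ and inputs $E\times E\times(Z\cup\{\bot\})$. In state $(v,j)$, action $a$ and input $(e_0,e_1,z)$ perform the transition $(v,a,e_j)$ of $\mathcal G$, with its cost and Sys signal. The bit becomes $1$ if $\beta(v,a,e_j)=z$, and is otherwise unchanged.

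For a fixed word, the bit is a function of the past Env signals. The word therefore defines an Env strategy of $\mathcal G$ that gives the same payoff against every $\sigma$.

Conversely, fix $\sigma,\sigma',\tau$. In each round, let $e_0$ and $e_1$ be the inputs that $\tau$ plays against $\sigma$ and $\sigma'$. Let $t$ be the first round, if any, in which the Env signals of the two plays differ. Then $e_0=e_1$ through round $t$, or forever if there is no such round. In round $t$, let $z$ be the signal in the play of $\sigma'$. Let $z=\bot$ in all other rounds.

Against $\sigma$, the bit stays $0$. Against $\sigma'$, it becomes $1$ exactly after round $t$. The word reproduces both plays. ∎

### A.2 Proof of Lemma 2

We use the standard reweighting by shortest distances. Let the budget have constant $B_0$, initial state $s_0$, transitions $\eta$ and weights $c$. Let $d(s)\in\mathbb N_\infty$ be the least weight of an infinite run from $s$. This is the distance to a zero-weight cycle, so it is computable in polynomial time. It satisfies

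$$d(s)=\min_e\big(c(s,e)+d(\eta(s,e))\big).$$

Fix a minimizing input $e_s$ for each $s$.

Take the product of the game with the automaton. Add a new input $0$ that acts as $e_s$ when the automaton is in $s$. The automaton ignores Sys, so each new word stands for one old word, the same for all strategies. Dominance and respecting $g$ are therefore unchanged.

Put $B=B_0+d(s_0)$. Put $\gamma((v,s),e)=c(s,e)+d(\eta(s,e))-d(s)$ if $d(s)<\infty$, and $\gamma((v,s),e)=0$ otherwise. Properties 1 and 2 are immediate.

If a prefix $u$ of $w$ has weight $c(u)$ and leads to $s$, then $B$ plus the allowances along $u$ equals $B_0+c(u)+d(s)$. This lies between $B_0+c(u)$ and $g(w)$. Letting $|u|\to\infty$ gives property 3. ∎

### A.3 Proof of Lemma 3

Let $v'=\delta(v_i,a,e)$ and $o=\alpha(v_i,a,e)$. Then

$$\mathrm{Val}(a\langle\rho_o\rangle,v_i,ew)=C(v_i,a,e)+\mathrm{Val}(\rho_o,v',w)$$

and $\gamma(v_i,ew)=\gamma(v_i,e)+\gamma(v',w)$. This proves (a).

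Since $\mathrm{num}(ew)=e+|E|\,\mathrm{num}(w)$, the tests $(ew,i)$ are ordered by $(\mathrm{num}(w),e,i)$. The $(k+1)$-tests of $X$ thus split, according to the first signal, into order-preserving copies of the $k$-tests of the successors. The first test on which the two strategies differ is also the first difference within its copy. By hypothesis, it favors $a\langle\rho_o\rangle$. The argument for full profiles is the same. ∎

### A.4 Proof of Lemma 4

The value $r_i$ is the same for all occurrences of a state and is unchanged by reduction. Trimming therefore commutes with reduction, and it suffices to treat reduced configurations. If $Y\le X$ and $Y$ is feasible, then $X$ is feasible and $r(X)\le r(Y)$ lexicographically.

Call a feasible reduced $X$ *critical* if no feasible $Y<X$ has $r(Y)=r(X)$. Suppose there were infinitely many critical configurations. There are finitely many choices of state sequence and infinite positions, so Dickson's lemma would give critical configurations $X_1<X_2<\cdots$. Then $r(X_1)>r(X_2)>\cdots$, which is impossible in a well-order.

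Let $K$ bound all finite budgets of the finitely many critical configurations. Given a feasible reduced $X$, choose a minimal feasible $Y\le X$ with $r(Y)=r(X)$. It is critical, so its finite budgets are at most $K$. Applying (1) to $Y$ and $0^\omega$ gives $r_i\le K$ at these positions. Moreover, $Y\le X^\downarrow\le X$. Hence $X^\downarrow$ is feasible and $r(X^\downarrow)=r(X)$. ∎

### A.5 Proofs of Lemmas 5 and 6

For feasible $X$, let $D(X)$ be the set of strategies that respect $X^\downarrow$ and have $0$-profile $r(X)$. This set is closed, and it is nonempty by Lemma 4. If $a\langle\sigma_o\rangle\in D(X)$, then $\sigma_o$ respects $X[a,o]$, so every $X[a,o]$ is feasible. We use three facts.

**(F1)** *If $a\langle\sigma_o\rangle\in D(X)$ and $\rho_o\in D(X[a,o])$ for all $o$, then $a\langle\rho_o\rangle\in D(X)$.*

Each $\rho_o$ respects $X[a,o]$ and has $0$-profile at most that of $\sigma_o$. By Lemma 3, $a\langle\rho_o\rangle$ respects $X^\downarrow$, and its $1$-profile is at most that of $a\langle\sigma_o\rangle$. Its $0$-profile is thus at most $r(X)$, and equality follows from the minimality of $r(X)$.

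**(F2)** *A strategy $\sigma=a\langle\sigma_o\rangle$ with $0$-profile $r(X)$ is steady for $X$ if and only if $\sigma\in D(X)$ and each $\sigma_o$ is steady for $X[a,o]$.*

For such a strategy, (1) together with (2) for empty $u$ says exactly that $\sigma$ respects $X^\downarrow$. Condition (2) for entry $i$ and word $eu$ becomes, after subtracting the first cost, condition (2) for the successor entry $(e,i)$ and word $u$. The finiteness requirements correspond, because trimming preserves which budgets are finite.

**(F3)** *Let $F(X)\subseteq D(X)$ be nonempty and closed for every feasible $X$, and suppose (F1) holds with $F$ in place of $D$. If each $a(X)$ is the first action of a member of $F(X)$, then (3) defines strategies $\sigma_X\in F(X)$.*

By induction on $k$, each $F(X)$ contains a strategy that agrees with $\sigma_X$ for $k$ rounds. The inductive step is the assumed form of (F1). Closedness gives the claim.

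**Lemma 5.** Apply (F3) to $F=D$. Every resulting $\sigma_X$ lies in $D(X)$, so it satisfies (1), and (2) for empty $u$. Its continuations have the same form. Induction on $|u|$, using the correspondence in the proof of (F2), gives (2) for all $u$. ∎

**Lemma 6.** The steady strategies form a nonempty compact set. Minimize the payoff on the first test, then on the second among the minimizers, and so on. This gives nested nonempty compact sets. Their intersection $\mathrm{Opt}(X)$ is nonempty and closed. By Lemma 5, its members have $0$-profile $r(X)$. Hence $\mathrm{Opt}(X)\subseteq D(X)$ by (F2).

Let $a\langle\sigma_o\rangle\in\mathrm{Opt}(X)$ and $\rho_o\in\mathrm{Opt}(X[a,o])$ for all $o$. By (F1) and (F2), $a\langle\rho_o\rangle$ is steady. Each $\sigma_o$ is steady for $X[a,o]$, so its profile is at least that of $\rho_o$. Lemma 3(b) gives $a\langle\rho_o\rangle\in\mathrm{Opt}(X)$. Thus (F3) applies to $F=\mathrm{Opt}$.

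After the first round, the machine (3) visits only feasible reduced configurations. By Lemma 4, their finite budgets are at most $2K$ plus the largest finite value of $\gamma$ on $V\times E$. There are finitely many such configurations. ∎

### A.6 Proof of Lemma 7

Let $\sigma\in\mathrm{Opt}(X_0)$, and omit $v_0$ from the notation. Call $u\in E^*$ *live* if $B+\gamma(u)<\infty$. Let $g_k(w)$ be the minimum of $g(w)$ and the values

$$\mathrm{Val}(\sigma,u0^\omega)+K+\gamma(w)-\gamma(u),$$

where $u$ ranges over the live prefixes of $w$ with $|u|<k$. Then $g=g_0\ge g_1\ge\cdots$, and $\sigma$ respects every $g_k$ because it is steady.

**Claim.** *No strategy respecting $g_k$ has a smaller $k$-profile than $\sigma$.*

Suppose otherwise. Take the least such $k$ and a counterexample $\rho$.

If $u\in E^k$ leads to state $v$, then

$$g_k(uw)=g_k(u0^\omega)+\gamma(v,w),$$

and $g_k(u0^\omega)$ is finite exactly when $u$ is live.

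For each $x\in O^k$, form a configuration $Y_x$ with one entry for each $u\in E^k$ that produces the signals $x$ under $\rho$. Order the entries by $\mathrm{num}(u0^\omega)$. The entry for $u$ has the state reached after $u$, and its budget is $g_k(u0^\omega)$ minus the cost paid so far. A strategy that agrees with $\rho$ for $k$ rounds respects $g_k$ if and only if its continuation after each $x$ respects $Y_x$. In particular, every $Y_x$ is feasible.

Let $\rho'$ follow $\rho$ for $k$ rounds and then use the strategy that Lemma 5 gives for $Y_x$. Then $\rho'$ respects $g_k$, and it satisfies (2) for all live words of length at least $k$.

The $k$-tests of $X_0$ split into order-preserving copies of the $0$-tests of the $Y_x$. In each copy, the new continuation is lexicographically no worse than the old one. As in Lemma 3(b), the $k$-profile of $\rho'$ is at most that of $\rho$. It is therefore smaller than that of $\sigma$.

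If $k\ge1$, then $\rho'$ also respects $g_{k-1}$. By the minimality of $k$, its $(k-1)$-profile is not smaller than that of $\sigma$. It is not larger either, since it is a prefix of a smaller $k$-profile. Hence

$$\mathrm{Val}(\rho',u0^\omega)=\mathrm{Val}(\sigma,u0^\omega)\quad\text{for }|u|<k.$$

Because $\rho'$ respects $g_k$, it now satisfies (2) for live words of length less than $k$ as well.

Thus $\rho'$ is steady and has a smaller profile than $\sigma$. This contradicts $\sigma\in\mathrm{Opt}(X_0)$ and proves the claim.

Finally, suppose $\rho\succ\sigma$. Then $\rho$ respects every $g_k$. By continuity, the words on which $\rho$ is strictly better form a nonempty open set, which contains an eventually-$0$ word. Since $\rho$ is nowhere worse, it has a smaller $k$-profile for some $k$. This contradicts the claim. ∎

### A.7 Proof of Theorem 3

**Feasibility.** Put the budget in normal form. Here we use the untrimmed successors $X\cdot(a,o)$ and treat configurations as sets, ignoring order.

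A strategy respects $X$ if and only if following it from $X$ never produces a negative budget. One direction is Lemma 3(a). For the other, nonnegative budgets bound the cost of each prefix $u$ by $b_i+\gamma(v_i,u)$, and (1) follows in the limit.

We decide this as in [Degorre et al., 2010]. Unfold the game on reduced configurations in which Sys picks $a$ and Env picks $o$. Stop a branch with a loss at a negative budget, and with a win at a configuration that is $\ge$ an ancestor. The tree is finite by the lemmas of Dickson and König.

A strategy respecting $X$ wins this finite game. Conversely, a winning strategy can be continued forever by returning to the ancestor, because successors are monotone in the budgets. This proves the last statement of the theorem.

**Upper bound.** Given $\sigma_0$, pass to $\hat{\mathcal G}$ and let $g=\mathrm{Val}(\sigma_0,\cdot)$. Call $X$ *slack* if some strategy respects it with strict inequality in (1) for some entry and word. Then $\sigma_0$ is dominated exactly when $X_0$ is slack. By the identities in A.3, $X$ is slack exactly when, for some $a$, all the $X\cdot(a,o)$ are feasible and one of them is slack.

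A feasible $X$ is slack in each of the following cases, as the word $0^\omega$ shows:

1. It has an entry $(v,b)$ with $v\in V_f$ and $b>0$.
2. It has two entries with the same state and different budgets.
3. It is reduced and $Y<X$ for some feasible $Y$.

Search all paths from $X_0$ whose steps $X\to X\cdot(a,o)$ have $X\cdot(a,o')$ feasible for every $o'$. Accept in case 1, in case 2, or in case 3 with $Y$ earlier on the path. Abandon a path when a configuration repeats. Acceptance implies that $X_0$ is slack, by backward induction along the path.

Conversely, let $\rho$ respect $g$ with $\mathrm{Val}(\rho,w)<g(w)$. This play reaches the goal, so following $\rho$ along a sufficiently long prefix of $w$ gives a path to case 1. A shortest path to case 1 has no repetition. The search therefore accepts.

Apart from its last element, each search path and each feasibility branch is *bad*: it has no $i<j$ with $X_i\le X_j$. Encode configurations in $\mathbb N^d$ with $d=O(|V|)$. For each state, use its finite budget, if any, and three indicators for absent, finite and infinite. A search path followed by a feasibility branch is again bad once two more indicators distinguish the parts. Budgets grow at most linearly along it.

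We use the following bound [Figueira et al., 2011; Schmitz, 2016]. A bad sequence in $\mathbb N^d$ whose $j$-th term has coordinates at most $(j+1)M$ has length at most Ackermann's function of a primitive recursive function of $d+M$. The running time is elementary in this length and the input size, so the problem is in the Ackermann class.

**Lower bound.** A partially observable energy game has a total action-labeled transition relation with integer weights in $[-W,W]$, a partition of its states into observations, and an initial credit $c_0\in\mathbb N$. One player chooses actions from the observations seen so far, and her opponent chooses transitions. She wins if $c_0$ plus the accumulated weight is always nonnegative. Deciding whether she can win is Ackermann-complete [Pérez, 2017].

We build a game with an oblivious Env. Its inputs are *stop* and the states of the energy game. An input state selects the transition to that state if there is one, and a fixed available transition otherwise. In the first round, the input is ignored and Sys chooses a side.

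- *Left* costs $2c_0+2$. Every later round without *stop* costs $2W+1$.
- *Right* costs $1$ and starts the energy game, with observations as signals. A transition of weight $x$ costs $2W+1-2x\ge1$.

On either side, *stop* costs $1$ and leads to the goal. Let $\sigma_0$ choose left. All strategies that choose left have the same payoffs.

If Env never stops after the first round, both sides pay $\infty$. If it stops after transitions of total weight $x$, the left payoff minus the right payoff is $2(c_0+x)+1$. This is positive if $c_0+x\ge0$ and negative otherwise. Every finite play of the energy game that is consistent with a given strategy arises from some input word. Hence $\sigma_0$ is dominated exactly when the energy game can be won. The Ackermann class is closed under complement, which completes the proof. ∎

### A.8 Proof of Corollary 1

By A.7, a given machine respects a budget in normal form exactly when $B$ plus the sum of $\gamma-C$ is nonnegative along every initial path in its product with the game. This is a polynomial-time shortest-path test.

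Enumerate all machines until one respects $g$ and passes the admissibility test of Theorem 3. Theorem 1 guarantees termination.

Now suppose the memory in Theorem 2 had a primitive recursive bound. If $\sigma_0$ is dominated, any admissible $\sigma\succeq\sigma_0$ satisfies $\sigma\succ\sigma_0$. We could therefore decide admissibility by listing all machines within the bound and testing $\sigma\succeq\sigma_0$ and $\sigma_0\not\succeq\sigma$ by shortest paths in $\hat{\mathcal G}$. This procedure would be primitive recursive, contradicting Theorem 3. ∎

### A.9 Proof of Theorem 4

Work in $\hat{\mathcal G}$ with $B=\infty$, $\gamma=0$ and any input as $0$. Every strategy is steady. There are $N\le3(2n)!$ reduced configurations, so the strategies $\sigma_X$ of Lemma 6 share an $N$-state machine. By Lemmas 1, 6 and 7, it suffices to show that Algorithm 1 finds first actions of members of $\mathrm{Opt}(X)$ within the stated time.

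**Lemma 8.** Let $\rho,\rho'$ have at most $M$ memory states, let $X$ be reduced, and put $P=(M\nu)^2$.

(a) If their profiles at $X$ differ, then their $2P$-profiles differ.

(b) Their $k$-profiles can be compared in time polynomial in $k$, $M$ and the size of the game.

*Proof.* Run both strategies on the same inputs. This gives a graph with at most $P$ nodes, whose edges are weighted by the difference of the two costs. A node is *final* if both plays are in the goal.

(a) Fix the start node of an entry on which the profiles differ. Suppose that, from some reachable node, $0^\omega$ leads exactly one play to the goal. A shortest path to that node gives the required test.

Otherwise, both payoffs on a differing test are finite. So some path from the start to a final node has nonzero weight. For each node $p$ on it, fix paths with fewest edges $\pi_p$ from the start to $p$ and $\lambda_p$ from $p$ to a final node.

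Suppose all paths $\pi_p\lambda_p$, and all paths $\pi_p\,e\,\lambda_q$ for edges $e:p\to q$ of our path, had weight $0$. Then $\mathrm{wt}(e)=\mathrm{wt}(\lambda_p)-\mathrm{wt}(\lambda_q)$. The weight of our path would telescope to $0$, a contradiction. One of these paths therefore has nonzero weight, and its length is below $2P$.

(b) Fix an entry and some of the first $k$ inputs. To decide whether the payoffs differ for some choice of the others, propagate path weights forward for $k$ steps, keeping up to two distinct weights per node. At each node reached, take into account the two remaining payoffs on $0^\omega$. Two weights suffice, since at most one can cancel a given finite difference.

Now fix the inputs from the most significant to the least, each time choosing the smallest that leaves a difference possible for some entry. Then choose the smallest such entry. This finds the first differing test, if there is one. ∎

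**Step 2.** On input $0^\omega$, each $\sigma_X$ reaches the goal within $H=N\nu$ rounds or never. Consider the problem with horizon $H$ in which unfinished plays count as $\infty$. Truncation can only increase payoffs, and it leaves the $0$-profile of $\sigma_X$ unchanged. Its least $0$-profile is therefore $r(X)$, and any strategy attaining it has true $0$-profile $r(X)$.

Solve this problem by backward induction over pairs of a list and a remaining horizon, using only input $0$. The induction is valid by the argument for Lemma 3(b). It gives the strategies $\rho_X^0$ as one machine of size polynomial in $N$.

**Steps 3 and 4.** By Lemma 3(b) and induction, $\rho_X^k$ has the least $k$-profile among all strategies. This is also the $k$-profile of $\sigma_X$. Each iteration adds $N$ states to the shared machine, and Lemma 8(b) performs the comparisons in polynomial time.

Let $a$ be the first action of $\rho_X^h$. The strategy $a\langle\sigma_{X[a,o]}\rangle$ has at most $N+1$ memory states. It has the same $h$-profile as $\rho_X^h$, and hence as $\sigma_X$. By Lemma 8(a), its full profile equals that of $\sigma_X$. It therefore lies in $\mathrm{Opt}(X)$, as required.

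**Memory lower bound.** An oblivious Env first chooses a hidden index $i\in\{1,\dots,n\}$. In each later round, it publicly *marks* or *queries* an index. The state records $i$ and whether $i$ has been marked. In the round after a query of $j$, Sys answers whether $j$ was marked, and the goal is reached. Each round costs $1$, except that a wrong answer costs $2$ when $j=i$. This needs $O(n)$ states, inputs and signals.

Always answering correctly minimizes the payoff against every word. Since $i=j$ is always possible, every admissible strategy must always answer correctly. Distinct sets of marked indices must therefore lead to distinct memory states, and there are $2^n$ such sets. ∎

### A.10 Proof of Theorem 5

By Lemma 1, we may work in $\hat{\mathcal G}$. Against a fixed word, any strategy behaves like a fixed action sequence, and every action sequence is a strategy. So $\sigma$ has regret at most $R$ exactly when

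$$\mathrm{Val}(\sigma,w)\le R+\mathrm{Val}(y,w)\quad\text{for all }w\text{ and }y\in A^\omega.$$

Extend each input by an action and a bit, both ignored by the game. This does not change dominance. Define a regular budget $g_R$ as follows. If the first bit is $0$, or if $\mathcal B=\infty$, its automaton simulates the supplied actions $y$ and yields $R+\mathrm{Val}(y,w)$. Otherwise it yields $\mathcal B$. A strategy respects $g_R$ exactly when its regret is at most $R$ and its worst-case payoff is at most $\mathcal B$.

Use Theorem 3 to test $R=0,1,2,\dots$ until some strategy respects $g_R$. The hypothesis guarantees termination. Corollary 1 then gives a finite-memory admissible $\sigma$ that respects $g_R$.

Suppose $\sigma$ violates Definition 4 at $x$, as witnessed by $\sigma'$. Choose $\tau$ against which $\sigma$ produces $x$ and misses the goal. The two strategies agree for the first $|x|$ rounds, so $\sigma'$ also produces $x$ against $\tau$ and has finite payoff. Then $\sigma$ has infinite regret, a contradiction. Hence $\sigma$ is admissible winning. ∎
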